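# Limits of trimmed least squares for learning linear dynamical systems under adversarial corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alternating minimization algorithm of Ruwanpathirana and Tyagi for learning an $n$-dimensional linear dynamical system from one trajectory of length $T$ with $s$ corrupted states. They left open whether it works from a random initialization. We show that the answer depends on the dimension, and that the scalar case is the hard one. For $n=1$ and $s\gg\sqrt{T/\log T}$, we construct one corruption under which the algorithm returns its initial guess up to $o(1)$, simultaneously for all guesses in a given compact set not containing zero. This threshold is sharp, and $s\gg\sqrt T$ suffices if the corrupted times are fixed in advance. In contrast, a Gaussian initialization tolerates order $T/\log T$ unbounded outliers for $n=2$, and order $T/n$ for $n\ge3$. For $n\geq 2$ we also force every stationary point to have squared error of order $ns/T$, which the algorithm matches up to logarithmic factors.

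## 1 Introduction

Least trimmed squares (LTS) fits a regression model after discarding the observations that fit worst (Rousseeuw, 1984). It is usually computed by alternating between trimming and refitting (Rousseeuw and Van Driessen, 2006). This iteration is well understood when only the responses are corrupted. A corrupted covariate is more dangerous, since it can have a small residual and still dominate the next fit. In a time series, every corrupted response is also a corrupted covariate.

**Learning linear dynamical systems (LDS).** Let $A^*\in\mathbb R^{n\times n}$ be unknown, let $x_0=0$, and let
$$x_{t+1}=A^*x_t+\eta_{t+1},\qquad \eta_t\overset{i.i.d.}{\sim}\mathcal N(0,I_n).$$
We observe $y_1,\dots,y_T$, where $y_t=x_t$ outside an unknown set $\mathcal S$ of known size $s\in[1,T/4]$.

Ruwanpathirana and Tyagi (2026), henceforth RT, analyze a group-sparse lasso for this problem. For stable, $k$-sparse $A^*$ they obtain squared error $(k+ns)/T$ when $T\gtrsim k^2s$, up to logarithmic factors. They expect that $s/T$ can be improved to $s^2/T^2$ if only $A^*$ is to be estimated.

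**Our setting.** RT also introduce a version of LTS that deletes states instead of residuals, together with an alternating minimization algorithm. Its bi-convex variant is among the best methods in their experiments, but has no guarantee. Their Remark 3 raises the question of whether it works from a random initialization. We determine which guarantees are possible for it.

### 1.1 Our contributions

1. For $n=1$, a vanishing fraction of outliers freezes the algorithm at a continuum of starting points at once (Theorem 1). Random restarts then amount to random guessing.
2. For $n\ge2$, every stationary point, including the global minimizer, can be forced to have squared error $\gtrsim ns/T$ (Theorem 2). Without constraints, two outliers defeat the least-squares initialization suggested by RT (Proposition 1).
3. We prove upper bounds for a Gaussian initialization, which show that the first two theorems are sharp or nearly so (Theorem 3).

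The table summarizes when the randomly initialized algorithm is consistent, assuming $k\log(2n)=o(T)$. An *oblivious* adversary fixes $\mathcal S$ in advance, and an *adaptive* one chooses it after seeing the trajectory.

| Dimension | Consistent against both adversaries | Can be made inconsistent |
|---|---|---|
| $n=1$ | $s\ll\sqrt{T/\log T}$ | $s\gg\sqrt{T/\log T}$ (adaptive), $s\gg\sqrt T$ (oblivious) |
| $n=2$ | $s\ll T/\log T$ | $s=cT$ (oblivious) |
| $n\ge3$ | $s\ll T/n$ | $s=cT/n$ (oblivious) |

### 1.2 Related work

**Iterative trimming.** Bhatia et al. (2015) and Shen and Sanghavi (2019) analyze iterative trimming for regression with corrupted responses. Pensia et al. (2020) and Awasthi et al. (2022) allow corrupted covariates, but first run a spectral filter on them. They need independent samples and information on the covariance, and obtain a dimension-free corruption error. To our knowledge, neither the role of a random start as a covariate filter nor the threshold $\sqrt{T/\log T}$ has appeared before.

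**Limits of LTS.** Residual-based regression estimators classically have bias of order at least $\sqrt\epsilon$ under $\epsilon$-contamination by leverage points (Martin et al., 1989; Berrendero and Zamar, 2001). Theorem 2 uses that mechanism. It adds the factor $n$, and covers all stationary points of the state-deleting objective in finite samples. Hawkins and Olive (2002) show that resampling algorithms with fixed numbers of starts and steps are inconsistent. Theorem 1 allows any number of steps and covers a continuum of starts.

**Robust learning of LDS.** Bhatia et al. (2016) treat scalar autoregressions by block hard thresholding. Kim and Lavaei (2026) study attacks on the process noise, where the observed states are the true ones. Neither covers the algorithm considered here.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1,1}$ for the entrywise $\ell_1$ norm. The standard basis is $e_1,\dots,e_n$, and
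$$\nu:=n+\log(T/s).$$
Positive constants $c,C$ may change between occurrences.

## 2 Alternating minimization for least trimmed squares

*Transition* $t\in[T-1]$ joins states $t$ and $t+1$. Its *residual* is $\|y_{t+1}-Ay_t\|$, and its *weight* $w_t(A)$ is the squared residual. It is *clean* if neither endpoint lies in $\mathcal S$, and *dirty* otherwise.

The estimator of RT minimizes
$$f(A,z)=\sum_{t=1}^{T-1}z_tz_{t+1}w_t(A)$$
over a closed convex set $\mathcal A$ and over $\mathcal Z=\{z\in\{0,1\}^T:\sum_tz_t=T-s\}$. State $t$ is *deleted* if $z_t=0$. Transition $t$ is *kept* if $z_tz_{t+1}=1$, and *dropped* otherwise. At most $2s$ transitions are dirty, and at most $2s$ are dropped.

We study the iteration
$$z^{(i+1)}\in\operatorname*{argmin}_{z\in\mathcal Z}f(A^{(i)},z),\qquad A^{(i+1)}\in\operatorname*{argmin}_{A\in\mathcal A}f(A,z^{(i+1)}),\tag{2.1}$$
with ties in $z$ broken by a fixed ordering of $\mathcal Z$.

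The bi-convex variant of RT's Algorithm 1 replaces the first step by the linear program
$$\min\sum_tb_tw_t(A)\quad\text{s.t.}\quad \sum_tz_t=T-s,\quad z_t+z_{t+1}-1\le b_t\le\min\{z_t,z_{t+1}\},\tag{2.2}$$
with all variables in $[0,1]$, followed by rounding. Up to ties, this is the same algorithm.

**Lemma 1.** *If $(z,b)$ solves (2.2), then $z$ is a convex combination of minimizers of $f(A,\cdot)$ over $\mathcal Z$.*

Call $A\in\mathcal A$ *stationary* if there is a minimizer $z$ of $f(A,\cdot)$ such that $A$ minimizes $f(\cdot,z)$ over $\mathcal A$. Global minimizers are stationary. So are all sufficiently late iterates of (2.1), because the sequence $f(A^{(i)},z^{(i)})$ is non-increasing and takes finitely many values.

## 3 Lower bounds and matching guarantees

**Assumption 1 (Adversary).** The values $(y_t)_{t\in\mathcal S}$ may depend arbitrarily on the clean trajectory. The set $\mathcal S$ is independent of the trajectory for an oblivious adversary, as in RT, and may depend on it for an adaptive adversary.

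**Assumption 2 (Stability).** $J:=\sum_{i\ge0}\|(A^*)^i\|<\infty$.

**Assumption 3 (Constraint).** Either $\mathcal A=\mathbb R^{n\times n}$ and $k=n^2$, or $A^*$ has at most $k$ non-zero entries, $k\geq1$, and $\mathcal A=\{A:\|A\|_{1,1}\le\|A^*\|_{1,1}\}$.

These assumptions hold throughout. For $n=1$ we write $a$ for $A$.

**Theorem 1.** *Let $n=1$ and $\kappa\in(0,1)$, and let $s$ be even. There is $C=C(a^*,\kappa)$ such that the following hold with probability tending to one as $T\to\infty$.*

*(i) If $C\sqrt T\le s\le T/4$, an oblivious adversary can corrupt the trajectory so that, simultaneously for all $a^{(0)}\in\mathcal A$ with $\kappa\le|a^{(0)}|\le1/\kappa$,*
$$\sup_{i\ge1}|a^{(i)}-a^{(0)}|\le C\left(\frac T{s^2}+\frac{\sqrt{\log T}}s\right).$$

*(ii) If $C\sqrt{T/\log T}\le s\le T^{2/3}$, an adaptive adversary can achieve the same with right-hand side $CT/(s^2\log T)$.*

The adversary does not know the starting point. The next obstruction does not involve the starting point at all.

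**Theorem 2.** *Let $n\ge2$ and $\delta\in(0,1)$, and suppose $A^*e_1=e_2/2$. There are $c,C$ depending only on $J,\delta$ such that the following holds for even $s\ge C$ and $T\ge C(k\log(2n)+ns)$. An oblivious adversary can ensure, with probability at least $1-\delta$, that every stationary $A$ satisfies*
$$\|A-A^*\|_F^2\ge c\,\frac{ns}T.$$
*An adaptive adversary can ensure this with $\nu$ in place of $n$.*

RT suggest initializing at the least-squares fit to the corrupted data. This can be much worse.

**Proposition 1.** *Let $n\ge2$, $\mathcal A=\mathbb R^{n\times n}$, $T\ge n+13$, $\mathcal S=\{7,8\}$ and $R>0$. Almost surely there are values $y_7,y_8$ such that (2.1), started at the least-squares fit, has $\|A^{(i)}-A^*\|\ge R$ for all $i$.*

We now turn to upper bounds. Define
$$\Lambda_1=s^2\log T,\qquad \Lambda_2=s\log T,\qquad \Lambda_n=s\nu\quad(n\ge3).$$

**Theorem 3.** *Let $A^{(0)}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of the trajectory and the corruption. For $\delta\in(0,1)$ there is $C=C(J,\delta)$ such that the following holds if $T\ge C(k\log(2n)+\Lambda_n)$. Against any adaptive adversary, with probability at least $1-\delta$,*
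$$\|A^{(1)}-A^*\|_F^2\le C\left(\frac{k\log(2n)}T+\frac{\Lambda_n^2}{T^2}\right),\tag{3.1}$$
$$\sup_{i\ge1}\|A^{(i)}-A^*\|_F^2\le C\left(\frac{k\log(2n)}T+\frac{\Lambda_n^2}{T^2}+\frac{\nu s}T\right).\tag{3.2}$$

For $n=1$, (3.2) tends to zero when $s\ll\sqrt{T/\log T}$. Hence the threshold in Theorem 1(ii) is sharp.

For $n\ge3$, (3.2) reduces to $C(k\log(2n)+\nu s)/T$. Its corruption term matches the adaptive case of Theorem 2 up to a constant. This is RT's rate for $A^*$, obtained under $T\gtrsim k\log n+ns$ instead of $T\gtrsim k^2s$, and with no penalty or truncation level. Their theorem also estimates the outlier terms, and depends only logarithmically on $1/\delta$, whereas our constants are polynomial in $1/\delta$.

**Remark 1 (Iterating can hurt).** For $n\ge3$, the corruption term of the first iterate is $(\nu s/T)^2$. Up to a logarithm, this is the quadratic dependence on $s/T$ that RT anticipate. By Theorem 2, running to convergence can raise it to $\nu s/T$.

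**Remark 2 (Scope).** The lower bounds concern this estimator and algorithm, and are not minimax bounds over all estimators. We do not analyze RT's other three relaxations. Two logarithmic gaps remain in the table: the oblivious threshold for $n=1$, and the threshold for $n=2$.

The proofs are in the appendices. Their main steps are as follows.

1. Two consecutive outliers $(m,bm)$ form a *trap* with centre $b$ and amplitude $m$. It uses up exactly two deletions. If the transition inside it is kept, it pulls the next iterate towards $b$. This happens only within distance about $1/m$ of $b$.
2. A trap catches a wide range of iterates only if $m$ is small, and holds them only if $m$ is large. We therefore use two layers. Order $s$ traps of amplitude about $s$ cover the parameter interval, and force short steps once $s^2\gg T$.
3. Two such steps send all starting points to a finite set with fewer elements than there are unused traps. We put a trap of huge amplitude on each element. This gives Theorem 1.
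4. Theorem 2 plants transitions of leverage $\sqrt{T/s}$ and residual $c\sqrt n$. They are lighter than their clean neighbours, so at least half of them are kept.
5. At a Gaussian start, a transition of leverage $m$ has a small residual with probability of order $m^{-n}$. Its expected contribution to the Gram matrix is thus of order $m^{2-n}$, which is bounded exactly when $n\ge2$. This gives Theorem 3.

## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- P. Awasthi, A. Das, W. Kong, R. Sen (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.
- J. R. Berrendero, R. H. Zamar (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* 29.
- K. Bhatia, P. Jain, P. Kar (2015). Robust regression via hard thresholding. arXiv:1506.02428.
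- K. Bhatia, P. Jain, P. Kamalaruban, P. Kar (2016). Efficient and consistent robust time series analysis. arXiv preprint.
- D. M. Hawkins, D. J. Olive (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. *J. Amer. Statist. Assoc.* 97.
- Y. Jedra, A. Proutiere (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. *IEEE CDC*.
- J. Kim, J. Lavaei (2026). Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586.
- B. Laurent, P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- P.-L. Loh, M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.
- W. G. Madow (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.
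- R. D. Martin, V. J. Yohai, R. H. Zamar (1989). Min-max bias robust regression. *Ann. Statist.* 17.
- A. Pensia, V. Jog, P.-L. Loh (2020). Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.
- P. J. Rousseeuw (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79.
- P. J. Rousseeuw, K. Van Driessen (2006). Computing LTS regression for large data sets. *Data Min. Knowl. Discov.* 12.
- A. K. Ruwanpathirana, H. Tyagi (2026). RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
- Y. Shen, S. Sanghavi (2019). Learning with bad training data via iterative trimmed loss minimization. arXiv:1810.11874.

## A Technical tools

We use four standard facts.

**(T1)** Let $g\sim\mathcal N(0,I_n)$ and $v\in\mathbb R^n$. Then
$$\mathbb P(\|g+v\|^2\le u)\le\mathbb P(\|g\|^2\le u)\le(eu/n)^{n/2}.$$
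The first inequality is Anderson's (1955). The second bounds the density by $(2\pi)^{-n/2}$.

**(T2)** Consider $m$ events adapted to a filtration. If each has conditional probability at least $\pi$ given the past, their count stochastically dominates $\mathrm{Bin}(m,\pi)$. If each has conditional probability at most $\pi$, then six or more occur with probability at most $(m\pi)^6$.

**(T3)** (Laurent and Massart, 2000, Lemma 1.) If $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, then with probability at least $1-2e^{-u}$,
$$\big|\|\xi\|^2-\operatorname{Tr}\Sigma\big|\le2\|\Sigma\|(\sqrt{mu}+u).$$

**(T4)** (Loh and Wainwright, 2012, Lemma 12.) If $|v^\top\Psi v|\le\alpha$ for all $2k$-sparse unit vectors, then $|v^\top\Psi v|\le27\alpha(\|v\|^2+\|v\|_1^2/k)$ for all $v$.

Deleting a state drops two transitions, so the kept transitions need not be the lightest ones. The next two lemmas replace that property. In both, $z$ is any minimizer of $f(A,\cdot)$.

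**Lemma 2.** *For $1\le p\le\infty$, the $\ell_p$ norm of the weights of the kept dirty transitions is at most twice that of the dropped clean transitions.*

**Lemma 3.** *Suppose transition $t$ is dropped, and $u<t<v$ are the nearest kept transitions. Then $w_t\ge\min\{w_u,w_v\}$. If $v=t+1$, then $w_t\ge w_u$.*

The last lemma concerns only the clean trajectory. Its constants depend on $J,\delta$.

**Lemma 4.** *Let $T\ge C(k\log(2n)+s\nu)$ and $\gamma=\sqrt{kT\log(2n)}+s\nu$. With probability at least $1-\delta$, the following hold for all $\Delta\in\mathcal A-A^*$ and $i,j\in[n]$.*

*(a) $\sum_{t<T}\|\Delta x_t\|^2\le CT\|\Delta\|_F^2$ and $\sum_{t<T}x_{t,j}^2\le CT$.*

*(b) $|\sum_{t<T}\eta_{t+1,i}x_{t,j}|\le C\sqrt{T\log(2n)}$.*

*(c) $\max_t\|x_t\|^2\le C(n+\log T)$. Also, for every $\mathcal D\subseteq[T]$ with $|\mathcal D|\le4s$ and $p\in\{1,3\}$,*
$$\sum_{t\in\mathcal D}(\|x_t\|^{2p}+\|\eta_t\|^{2p})\le Cs\nu^p.$$

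*(d) For every $\mathcal G\subseteq[T-1]$ omitting at most $4s$ indices,*
$$\sum_{t\in\mathcal G}\|\Delta x_t\|^2\ge\frac T4\|\Delta\|_F^2,\qquad\Big|\sum_{t\in\mathcal G}\langle\eta_{t+1},\Delta x_t\rangle\Big|\le C\gamma\|\Delta\|_F.$$

### A.1 Proof of Lemma 1

We use systematic sampling (Madow, 1949). Put $V_t=\sum_{j\le t}(1-z_j)$ and let $U$ be uniform on $[0,1)$. Set $Z_t=0$ if $[V_{t-1},V_t)$ meets $U+\mathbb Z$, and $Z_t=1$ otherwise. Then $Z\in\mathcal Z$, $\mathbb EZ=z$, and
$$\mathbb EZ_tZ_{t+1}=\max\{0,z_t+z_{t+1}-1\}\le b_t.$$
So $\mathbb Ef(A,Z)$ is at most the value of (2.2), which is at most $\min_{\mathcal Z}f(A,\cdot)$. Hence $Z$ is almost surely a minimizer. ∎

### A.2 Proof of Lemma 2

Let $\mathcal R$ be the set of deleted states. On $\mathcal R\triangle\mathcal S$, join two consecutive times if one lies in $\mathcal R\setminus\mathcal S$ and the other in $\mathcal S\setminus\mathcal R$. Each component $\mathcal C$ is an alternating interval, with excess $|\mathcal C\cap\mathcal S|-|\mathcal C\cap\mathcal R|\in\{-1,0,1\}$. The excesses sum to zero. We can therefore partition the components into *groups*, each consisting of one component of excess $0$ or two components of excesses $1$ and $-1$.

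For a group with union $\mathcal U$, delete $\mathcal R\triangle\mathcal U$ instead of $\mathcal R$. This set again has $s$ elements, and it drops every previously kept transition that touches $\mathcal U$.

A transition that becomes kept has an endpoint in $\mathcal U\cap\mathcal R$. Its other endpoint is not in $\mathcal S$, since such a state would either remain deleted or become deleted. The transition is therefore clean, and it leaves a component through an end lying in $\mathcal R$. Each group has at most two such transitions. None arises from two groups, since all its deleted endpoints must lie in $\mathcal U$.

By optimality, the kept transitions touching $\mathcal U$ have total weight at most $w+w'$, the sum of these at most two clean weights. So the sum of their $p$-th powers is at most $2^p(w^p+w'^p)$. Every kept dirty transition touches some group. Summing over groups proves the claim for $p<\infty$, and $p=\infty$ follows in the limit. ∎

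### A.3 Proof of Lemma 3

The $m=v-u-1$ transitions between $u$ and $v$ are dropped by at least $m/2$ deleted states, which touch no other transition. We relocate these deletions, using the fact that $j$ deletions can drop any $2j$ consecutive transitions. Spare deletions can be placed anywhere without increasing $f$.

If $m$ is odd, we can drop $u$ as well, so $w_u=0$ by optimality.

If $m$ is even, exactly one of $t-u-1$ and $v-t-1$ is odd, and it is the first when $v=t+1$. Extend the odd side by $u$ or $v$ respectively, and leave out $t$. This gives two intervals of even length with total length $m$, which we can drop instead. Optimality gives $w_t\ge w_u$ or $w_t\ge w_v$ respectively. ∎

### A.4 Proof of Lemma 4

The stacked trajectory is the image of the stacked noise under a block Toeplitz matrix of norm at most $J$ (Jedra and Proutiere, 2020). Hence $I_n\preceq\mathbb Ex_tx_t^\top\preceq J^2I_n$ for $t\geq1$. For a unit vector $v$, the covariance of $(\langle v,x_t\rangle)_{t<T}$ has norm at most $J^2$.

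We also have $\|\Delta\|_{1,1}\le2\sqrt k\|\Delta\|_F$. This is immediate for $k=n^2$. For the $\ell_1$ ball, it holds because at least half of the $\ell_1$ mass of $\Delta$ lies on the support of $A^*$.

*(a)* Let $\Psi=\sum_{t<T}(x_tx_t^\top-\mathbb Ex_tx_t^\top)$. Apply (T3) on $1/4$-nets of the unit spheres of all supports of size $\min\{2k,n\}$. These have at most $(9n)^{2k}$ points in total, so $|v^\top\Psi v|\le T/1000$ for all $2k$-sparse unit $v$. Applying (T4) to each row of $\Delta$ gives $|\operatorname{Tr}(\Delta\Psi\Delta^\top)|\le0.135\,T\|\Delta\|_F^2$. This proves (a), and also
$$\sum_{t<T}\|\Delta x_t\|^2\ge\frac T2\|\Delta\|_F^2.\tag{A.1}$$

*(b)* Let $X=\sum_{t<T}\eta_{t+1,i}x_{t,j}$ and $V=\sum_{t<T}x_{t,j}^2$. Then $\mathbb E\exp(\lambda X-\lambda^2V/2)=1$ for all $\lambda$. Hence $\mathbb P(|X|\ge u,\ V\le CT)\le2e^{-u^2/(2CT)}$. Take a union bound over $i,j$.

*(c)* By (T3), $\mathbb P(\|x_t\|^2>J^2(2n+3u))\le2e^{-u}$, which bounds the maximum. It also lets us write $\|x_t\|^2\le3J^2(\nu+\zeta_t)$, where $\zeta_t\ge0$ and $\mathbb P(\zeta_t>u)\le2(s/T)e^{-u}$. Then $\mathbb E\sum_t\zeta_t^3\le12s$, and Markov's inequality gives the case $p=3$. The same argument applies to $\eta_t$. Hölder's inequality gives $p=1$.

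*(d)* By (c), the omitted indices change the two sums by at most $Cs\nu\|\Delta\|_F^2$ and $Cs\nu\|\Delta\|_F$. Combine this with (A.1), (b) and the bound on $\|\Delta\|_{1,1}$. ∎

## B Proof of Theorem 1

Here constants depend on $a^*,\kappa$, and $T$ is large. Put $N=s/2$, $K=\lfloor s/600\rfloor$, and
$$\mathcal I_0=\{a\in\mathcal A:\kappa\le|a|\le1/\kappa\},\qquad\mathcal I=\{a\in\mathbb R:\kappa/2\le|a|\le2/\kappa\}.$$
We may assume $\mathcal I_0\neq\emptyset$. Let $\tau=1$ in case (i), and $\tau=\frac12\sqrt{\log T}$ in case (ii). Set
$$h=\frac8{\kappa K},\qquad M=\frac\tau{2h}\asymp\tau s,\qquad g=s^{-3/2}.$$
Fix $b_1,\dots,b_K\in\mathcal I$ such that every point of $\mathcal I$ is within $h$ of one of them.

By (T3), the event
$$\mathcal E=\Big\{\max_t|x_t|\le C\sqrt{\log T},\ \sum_tx_t^2\le CT\Big\}$$
has probability tending to one, and we work on it. For $a\in\mathcal I$, every clean residual is then at most $C\sqrt{\log T}$.

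**Sites and traps.** *Site* $j\le T/6$ consists of the times $t-2,\dots,t+3$, where $t=6j-3$. A *trap* with centre $b$ and amplitude $m$ sets $y_t=m$ and $y_{t+1}=bm$. The five transitions of the site then have the following residuals at $a$:
$$\begin{aligned}
&\text{left flank:}&&\ell_j(a)=|x_{t-1}-ax_{t-2}|,\\
&\text{entry:}&&|m-ax_{t-1}|,\\
&\text{middle:}&&m|b-a|,\\
&\text{exit:}&&|x_{t+2}-abm|,\\
&\text{right flank:}&&r_j(a)=|x_{t+3}-ax_{t+2}|.
\end{aligned}$$
Almost surely, each of the functions $\ell_j,r_j$ has exactly one zero, and all these zeros are distinct.

**Lemma 5.** *Suppose the corruption consists of traps at $N$ sites, with centres in $\mathcal I$ and amplitudes at least $M$. Let $a\in\mathcal I$. The minimizers of $f(a,\cdot)$ are obtained by keeping, at each of these sites, just one transition of least weight among the middle and the two flanks. All transitions outside these sites are kept.*

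**Lemma 6.** *With probability tending to one, the following hold.*

*(a) There are distinct sites $j_1,\dots,j_K$ with $\min\{\ell_{j_i}(b_i),r_{j_i}(b_i)\}\ge\tau$ for all $i$. In case (i), they can be chosen in $[N]$.*

*(b) Every interval of length $g$ in $\mathcal I$ contains a solution of $\ell_j(a)=r_j(a)$ for at most five indices $j\le N$.*

**The first layer.** At site $j_i$, place a trap with centre $b_i$ and amplitude $M$. Designate $N-K$ other sites in $[N]$ as *reserve* sites. They will receive traps later. In case (i) the corrupted sites are exactly $1,\dots,N$, so the adversary is oblivious.

We define an auxiliary map $F:\mathcal I\to\mathcal A$. Given $a$, apply the rule of Lemma 5, except that at each reserve site only the two flanks compete. Break ties by the fixed ordering of $\mathcal Z$. With $\mathcal K$ the resulting kept set, let
$$U(a)=\sum_{t\in\mathcal K}y_ty_{t+1},\qquad V(a)=\sum_{t\in\mathcal K}y_t^2,\qquad F(a)=\Pi\big(U(a)/V(a)\big),$$
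where $\Pi$ is the projection onto the interval $\mathcal A$. The map $F$ does not depend on the values placed at reserve sites.

If the true trimming step at $a$ keeps no reserve middle, then the next iterate is $F(a)$. Indeed, all candidates in the definition of $F$ are then true minimizers, and the first true minimizer is one of them.

**The map $F$ takes short steps.** Given $a\in\mathcal I$, choose $i$ with $|a-b_i|\le h$. The middle at site $j_i$ has residual at most $Mh=\tau/2$. Its flanks have residuals at least $\tau-Ch\sqrt{\log T}>\tau/2$. So the number $P$ of kept middles is at least one, and $V(a)\ge PM^2$.

Each kept middle has residual at most that of a flank, hence at most $C\sqrt{\log T}$. Therefore
$$\left|\frac{U(a)}{V(a)}-a\right|=\frac{|\sum_{\mathcal K}y_t(y_{t+1}-ay_t)|}{V(a)}\le\theta:=C\left(\frac{\sqrt{\log T}}M+\frac T{M^2}\right).\tag{B.1}$$
In particular, $|F(a)-a|\le\theta$ for $a\in\mathcal I\cap\mathcal A$. The assumed lower bound on $s$ gives $\theta\le\kappa/8$. Thus $\mathcal B:=F(F(\mathcal I_0))$ is well defined, and lies in $\mathcal A$ and in the interior of $\mathcal I$.

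**The set $\mathcal B$ is small.** A *switch* of a site is a point at which two of the transitions competing there in the definition of $F$ have equal residuals. Residuals are absolute values of affine functions, so a first-layer site has at most six switches and a reserve site at most two. The map $F$ is constant on any interval without switches.

The first-layer switches cut $\mathcal I_0$ into at most $12K+2$ cells, each a point or an interval, on which the first-layer choices are constant. Suppose a cell contains $d$ reserve switches, counted with multiplicity over sites. Within it, $U$ and $V$ vary by at most $Cd\log T$. Since $V\ge M^2$ and $|U/V|\le C$, the image of the cell has diameter at most $Cd\log T/M^2$.

These diameters sum to at most $Cs\log T/M^2\le C\log T/s$. Hence $F(\mathcal I_0)$ is covered by
$$Q\le12K+2+C\sqrt s\log T\le13K$$
intervals of length $g$, all contained in $\mathcal I$.

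By Lemma 6(b), the union of these intervals contains at most $10Q+6K$ switches. It has at most $Q$ components, and each switch creates at most two more pieces. Therefore
$$|\mathcal B|\le Q+2(10Q+6K)\le285K<N-K.$$

**The second layer.** Assign to each $b\in\mathcal B$ its own reserve site $j$ with $\ell_j(b),r_j(b)>0$. This can be done greedily, since each $b$ excludes at most one site. Give that site a trap with centre $b$. Give the remaining reserve sites traps with arbitrary centres in $\mathcal B$. All reserve traps have amplitude $H\geq M$, chosen sufficiently large given everything constructed so far.

Suppose the true trimming step at $a\in\mathcal I$ keeps a reserve middle with centre $b$. Then $|a-b|\le C\sqrt{\log T}/H$. Since $\mathcal B$ is finite, for large $H$ all kept reserve middles have this same centre. The values in the other kept transitions do not depend on $H$. So the next iterate $a'$ satisfies
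$$|a'-b|\le D/H^2,$$
where $D$ is independent of $H$ and $a$.

At $a'$, the middle of the site assigned to $b$ has residual at most $D/H$. For large $H$, this is smaller than both its flank residuals, so it is kept. By induction, all later iterates stay within $D/H^2$ of $b$. We say that the run is *captured*.

**The final bound.** Let $a^{(0)}\in\mathcal I_0$. If the run is not captured in the first two steps, then $a^{(2)}=F(F(a^{(0)}))\in\mathcal B$, and it is captured in the third. Before capture it moves by at most $2\theta$. Afterwards it moves by at most $C\sqrt{\log T}/H+D/H^2\le\theta$. Hence $\sup_i|a^{(i)}-a^{(0)}|\le3\theta$.

Substituting $M\asymp\tau s$ in (B.1) gives (i). It also gives (ii), because $1/s\le T/(s^2\log T)$ in that range. ∎

### B.1 Proof of Lemma 5

Entries and exits have residuals at least $\kappa^2M/4-C\sqrt{\log T}$, and $M\gtrsim\sqrt T$. By Lemma 2 with $p=\infty$, they are all dropped. There are $s$ of them, with pairwise disjoint endpoints. So exactly one endpoint of each is deleted, and no other state is.

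The choices at different sites are therefore independent. At one site, deleting $\{t-1,t+2\}$, $\{t,t+2\}$ or $\{t-1,t+1\}$ keeps only the middle, the left flank or the right flank respectively. Deleting $\{t,t+1\}$ keeps both flanks. This is never optimal, since they do not vanish together. ∎

### B.2 Proof of Lemma 6

*(a)* Fix $b_i$. By (T1), each site satisfies the required inequality with conditional probability at least $\pi=\mathbb P(|\eta_1|\ge\tau)^2$.

In case (i), $\pi\ge1/10$, and we use the first $N\ge300K$ sites. In case (ii), $\pi=T^{-1/4-o(1)}$ and $K\le T^{2/3}$, and we use all $\lfloor T/6\rfloor$ sites. In both cases, (T2) and Chernoff's bound give at least $K$ suitable sites with probability $1-e^{-cs}$. Take a union bound over $i$ and choose the sites greedily.

*(b)* Fix $O(1/g)$ points such that every interval of length $g$ in $\mathcal I$ contains one. Suppose such an interval contains the grid point $b$ and a solution for site $j$. On $\mathcal E$, this implies
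$$|\ell_j(b)-r_j(b)|\le Cg\sqrt{\log T}.$$
Given the trajectory before time $6j$, the displayed inequality confines $\eta_{6j}$ to two intervals of length $O(g\sqrt{\log T})$. By (T2), the probability that it holds for six indices $j\le N$ at some grid point is at most
$$Cg^{-1}\big(Ng\sqrt{\log T}\big)^6\le Cs^{-3/2}\log^3T\to0.\qquad∎$$

## C Proof of Theorem 2

The hypothesis on $T$ makes $s\nu/T$ as small as needed. We work on the event of Lemma 4, with $\delta/2$ in place of $\delta$.

Take $\mu=n$ for the oblivious adversary. For the adaptive adversary, it remains to treat the case $\log(T/s)>n$, where we take $\mu=\log(T/s)$. Put
$$\rho^2=10^{-5}\mu,\qquad M=\sqrt{T/s},\qquad\beta=\rho/M,\qquad N=s/2.$$

**The corruption.** Site $j\le T/34$ now consists of the transitions $t-16,\dots,t+16$, where $t=34j-17$. Corrupting it means setting
$$y_t=Me_1,\qquad y_{t+1}=(M/2-\rho)e_2.$$
As before, transitions $t-1,t,t+1$ are the entry, middle and exit. At $A^*$, the middle has residual $\rho$.

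Call the site *noisy* if, once it is corrupted, its 31 transitions other than the entry and middle all have residual at least $4\rho$ at $A^*$. Each of these residuals is the norm of a fresh noise vector plus a function of the past, so (T1) applies.

For $\mu=n$, a site is noisy with conditional probability at least $(1-16e\cdot10^{-5})^{31}>0.98$. We corrupt the first $N$ sites. By (T2), at least $7N/8$ of them are noisy with probability $1-e^{-cs}$.

For $\mu=\log(T/s)$, the conditional probability is at least
$$\mathbb P(\chi_2^2\ge16\rho^2)^{31}=e^{-248\rho^2}\ge\sqrt{s/T}.$$
Since $\lfloor T/34\rfloor\sqrt{s/T}\ge2N$, there are $N$ noisy sites with probability $1-e^{-cs}$, and we corrupt those.

Call a corrupted site *good* if it is noisy and all its states $x_u$ have norm at most $M/(4J)$. Fewer than $N/8$ times violate this norm bound. Otherwise, Lemma 4(c) would give $Cs\nu\ge T/(256J^2)$, which is false. So at least $3N/4$ sites are good. At a good site, the entry has residual at least $3M/4\ge4\rho$ at $A^*$.

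**Half of the middles are kept.** Suppose $A$ is stationary with kept set $\mathcal K$. Suppose also that $\Delta=A-A^*$ satisfies $\|\Delta\|_F\le c_1\beta$, where $c_1\le1/2$ will be chosen below.

At a good site all observations have norm at most $M$. Passing from $A^*$ to $A$ therefore changes each residual by at most $\rho$. So the middle has residual at most $2\rho$, and the other 32 transitions have residual at least $3\rho$.

By Lemma 3, if the middle of a good site is dropped, then so are all 16 transitions on one side of it. This happens at no more than $2s/16=N/4$ sites. Hence at least $N/2$ middles are kept.

**The contradiction.** We have $A_{21}\ge1/2-\beta>0$, so slightly decreasing this entry keeps $A$ in $\mathcal A$. Stationarity then requires
$$W:=\sum_{t\in\mathcal K}(y_{t+1}-Ay_t)_2\,y_{t,1}\ge0.$$
We bound the contribution of each type of transition to $W$.

- Each kept middle contributes $(-\rho-M\Delta_{21})M\le-\rho M/2$. Their total is at most $-N\rho M/4=-T\beta/8$.
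- Each exit contributes zero, since its regressor is parallel to $e_2$.
- An entry with regressor $x$ contributes $-(Ax)_2x_1\le C\|x\|^2$. By Lemma 4(c), their total is at most $Cs\nu$.
- By Lemma 4(a)–(c) and Cauchy–Schwarz, the clean transitions contribute at most $C\sqrt{T\log(2n)}+Cs\nu+CTc_1\beta$.

Since $T\beta\ge c\sqrt{nsT}$, we obtain
$$\frac W{T\beta}\le-\frac18+Cc_1+\frac C{\sqrt s}+C\sqrt{\frac{ns}T}+C\sqrt{\frac sT}\log\frac Ts.$$
This is negative when $c_1$ is small and $s$ and $T/(ns)$ are large, a contradiction. So every stationary $A$ has $\|A-A^*\|_F^2>c_1^2\beta^2=c\mu s/T$. ∎

## D Proof of Proposition 1

Write $x=x_6$, and let $u=(-x_{6,2},x_{6,1},0,\dots,0)^\top$. Then $u\perp x$ and, almost surely, $0<\|u\|\le\|x\|$. Put $\lambda=R+J+1$, and set
$$y_7=Mu,\qquad y_8=M\lambda x,$$
where $M$ will be large. Transitions $6,7,8$ are the entry, middle and exit.

Call a set $\mathcal K$ of transitions *admissible* if it is all of $[T-1]$, or if it contains the middle, omits the entry, and omits at most four transitions. Let $A_{\mathcal K}(M)$ be the least-squares fit on $\mathcal K$.

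**Limits of the fits.** The loss on $\mathcal K$ has three parts:

- the clean loss, which is almost surely strictly convex;
- the middle term $M^2\|Au-\lambda x\|^2$;
- if the exit is present, a term $\alpha\|Ax-v\|^2$ plus a constant, with $\alpha\ge\lambda^2M^2$ and $v=O(1/M)$. It is obtained by completing the square in the exit term, together with the entry term if that is present.

Let $A^\infty_{\mathcal K}$ minimize the clean loss subject to $Au=\lambda x$ and, if the exit is present, $Ax=0$. Compare $A_{\mathcal K}(M)$ with $A^\infty_{\mathcal K}+vx^\top/\|x\|^2$, taking $v=0$ if the exit is absent. This matrix makes both penalty terms vanish. So $A_{\mathcal K}(M)$ stays bounded, and its limit points satisfy the constraints and minimize the clean loss. Hence $A_{\mathcal K}(M)\to A^\infty_{\mathcal K}$. Evaluating at $u$ gives $\|A^\infty_{\mathcal K}-A^*\|\ge\lambda-J=R+1$.

**Residuals.** Let $r_t=y_{t+1}-A_{\mathcal K}(M)y_t$. Multiply the normal equations $\sum_{\mathcal K}r_ty_t^\top=0$ by $u$. The entry and exit disappear because $x\perp u$, leaving $M\|u\|^2r_7=O(1)$. So the middle residual tends to zero, while the entry residual tends to infinity.

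For a clean transition $t$, the vector $x_{t+1}-A^\infty_{\mathcal K}x_t$ is a rational function of the clean trajectory. It is defined and non-zero when $x_t=0$ and the other states are generic. The trajectory has a density, so this vector is almost surely non-zero. Thus all clean residuals have finite, positive limits.

**Induction.** Take $M$ large enough for all of the finitely many admissible sets. At $A_{\mathcal K}(M)$, the trimming step drops the entry, by Lemma 2. If it also dropped the middle, Lemma 3 would bound the middle weight below by a clean weight. Here we use the second assertion of Lemma 3 if the exit is kept. This is impossible for large $M$, so the next kept set is admissible.

The initial fit corresponds to the admissible set $[T-1]$. Hence every iterate has the form $A_{\mathcal K}(M)$ with $\mathcal K$ admissible, and has error at least $R$. ∎

## E Proof of Theorem 3

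Since $s\nu\le C\Lambda_n$, Lemma 4 applies. Also $\mathbb E\|A^{(0)}\|\le2$. We work on the event of Lemma 4 intersected with $\{\|A^{(0)}\|\le C\}$, rescaling $\delta$ as needed.

Write $w_t=w_t(A^{(0)})$. Let $\mathcal G$ and $\mathcal H$ be the clean and dirty transitions kept by $z^{(1)}$. A clean transition has $w_t\le C(\|x_t\|^2+\|x_{t+1}\|^2)$. So Lemmas 2 and 4(c) give
$$\sum_{\mathcal H}w_t\le Cs\nu,\qquad\sum_{\mathcal H}w_t^3\le Cs\nu^3,\qquad\max_{\mathcal H}w_t\le C(n+\log T).\tag{E.1}$$

**Lemma 7.** *Outside a further event of probability $\delta$, we have $\sum_{t\in\mathcal H}\|y_t\|^2\le C\Lambda_n$.*

**The first iterate.** Let $\Delta_1=A^{(1)}-A^*$. Expanding $f(A^{(1)},z^{(1)})\le f(A^*,z^{(1)})$ gives
$$\sum_{\mathcal G}\|\Delta_1x_t\|^2\le2\sum_{\mathcal G}\langle\eta_{t+1},\Delta_1x_t\rangle+2\sum_{\mathcal H}\langle y_{t+1}-A^*y_t,\Delta_1y_t\rangle.$$
We have $\|y_{t+1}-A^*y_t\|\le\sqrt{w_t}+C\|y_t\|$. By (E.1) and Lemma 7, the last sum is therefore at most
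$$C\|\Delta_1\|_F\sum_{\mathcal H}(w_t+\|y_t\|^2)\le C\Lambda_n\|\Delta_1\|_F.$$
Lemma 4(d) now gives $T\|\Delta_1\|_F\le C(\gamma+\Lambda_n)$, which is (3.1).

**The later iterates.** Let $L(A)=\min_{\mathcal Z}f(A,\cdot)$ and $L_0=\sum_{t<T}\|\eta_{t+1}\|^2$. Take any $A=A^*+\Delta\in\mathcal A$. Deleting $\mathcal S$ shows that
$$L(A)\le\sum_{t<T}\|\eta_{t+1}-\Delta x_t\|^2\le L_0+C\gamma\|\Delta\|_F+CT\|\Delta\|_F^2.$$
For every $z$, the kept clean transitions omit at most $4s$ indices. So Lemma 4(c) and (d) give
$$L(A)\ge L_0-Cs\nu-C\gamma\|\Delta\|_F+\frac T4\|\Delta\|_F^2.$$
The iteration satisfies $L(A^{(i)})\le L(A^{(1)})$ for all $i\ge1$. Combining the two bounds yields
$$\|A^{(i)}-A^*\|_F^2\le C\left(\|\Delta_1\|_F^2+\frac{\gamma^2}{T^2}+\frac{s\nu}T\right),$$
and (3.2) follows. ∎

The same comparison, with $A^*$ in place of $A^{(1)}$, applies to a global minimizer. Under the hypothesis of Lemma 4, it has squared error at most $C(k\log(2n)+s\nu)/T$ in every dimension. The failure in Theorem 1 is therefore caused by the iteration and not by the objective.

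### E.1 Proof of Lemma 7

Condition on the trajectory and the corruption, and ignore terms with $y_t=0$. Then $A^{(0)}y_t\sim\mathcal N(0,\|y_t\|^2I_n/n)$. By (T1), and since probabilities are at most one,
$$\mathbb P(w_t\le\tau^2)\le\left(\frac{\sqrt e\,\tau}{\|y_t\|}\right)^q\qquad\text{for all }\tau>0\text{ and }0<q\le n.\tag{E.2}$$

For $n\le2$, take $\tau^2=C\log T$, so that $w_t\le\tau^2$ on $\mathcal H$ by (E.1). Then (E.2) gives
$$\mathbb E\sum_{t\text{ dirty}}\|y_t\|^n\,\mathbf 1\{w_t\le\tau^2\}\le2es\tau^n.$$
By Markov's inequality, $\sum_{\mathcal H}\|y_t\|^n\le Cs\tau^n$. For $n=2$ this is the claim. For $n=1$, use $\sum_{\mathcal H}y_t^2\le(\sum_{\mathcal H}|y_t|)^2$.

For $n\ge3$, we use the pointwise inequality
$$\|y_t\|^2\le\frac{w_t^3}{\nu^2}+\|y_t\|^2\,\mathbf 1\{w_t\le(\nu\|y_t\|)^{2/3}\}.$$
By (E.1), the first terms sum to at most $Cs\nu$ over $\mathcal H$. By (E.2) with $q=3$, each second term has expectation at most $e^{3/2}\nu$. Summing these over the at most $2s$ dirty transitions and applying Markov's inequality completes the proof. ∎
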